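\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{An Elementary Proof of the Convergence Rate of Engression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Engression fits a neural generator to a conditional distribution by minimizing an energy loss. Huang, Xu and Zhu (2026) obtained its convergence rate in Energy Distance for H\"older generators, sub-exponential noise and ReLU networks with unrestricted weights. We give a short proof of their theorem, including its logarithmic factor, for every balance between width and depth. The only results imported are the Vapnik--Chervonenkis inequality and Warren's bound on sign patterns of polynomials. No approximation or capacity theorem for neural networks is assumed, and no covering numbers, chaining or contraction inequalities are used. We also show by an example that the Reverse Markov extension of the theorem needs a further hypothesis, and we prove it under either of two such hypotheses.
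\end{abstract}

\section{Introduction}

A conditional generative model describes a response by a rule for simulating it from covariates and noise. Engression \citep{shen2025engression} takes this rule to be a neural network and trains it with the energy score. \citet{shen2025reverse} chain several such generators into a reverse Markov sampler.

\citet{huang2026} showed that the expected excess risk of Engression is of order $n^{-\beta/(p+d+2\beta)}$, up to logarithms, when the true generator is $\beta$-smooth in $p$ covariates and $d$ noise variables. \citet{chen2026} reach the same polynomial order for bounded noise and sparse networks with bounded weights. They separate approximation, stochastic and Monte Carlo errors, and use an entropy integral together with the approximation theory of \citet{schmidt2020}. Faster rates hold when the number of noise draws grows \citep{tan2026}, and for scalar responses with Lipschitz conditional distribution functions \citep{chai2026}.

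The setting of \citet{huang2026} presents two difficulties. First, the weights are unrestricted, so the network class has no finite cover in the supremum norm, and the argument of \citet{chen2026} does not apply. The standard substitute passes from pseudo-dimension to empirical covering numbers, and from there to the pairwise loss. Second, width and depth may be traded against each other. The architecture is that of an approximation theorem of \citet{jiao2023}, which builds on \citet{lu2021}. Theorems of this kind require separate networks for localization, interpolation, bit extraction and multiplication, and a repair near cell boundaries; see the exposition of \citet{nagler2026}. The supplement containing the proofs of \citet{huang2026} was not available to us, so our comparison is with these arguments.

This paper makes three contributions.

First, we bound the estimation error by a single count. Each distance in the loss is an integral of indicators, and each indicator is decided by signs of polynomials in the weights. This handles the vector output, the pairwise term and the Monte Carlo noise at once.

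Second, we prove the required approximation bound directly. The energy loss only needs approximation in mean. We may therefore build the network from discontinuous \emph{switches} $v\one\{t\ge0\}$, each of which is a pointwise limit of a difference of two ReLUs. Switches perform two operations exactly: the product $v\lfloor t\rfloor$ and table lookup. The approximating network is a five-line program in these operations, and cell boundaries need no treatment.

Finally, we show that the multi-step bound, Theorem~2 of \citet{huang2026}, can fail under its stated conditions, and we give a corrected version.

Several ingredients are known. The reduction of a bounded loss to its level sets is in \citet{vapnik1998}, and counting sign patterns layer by layer is the method of \citet{bartlett1998,bartlett2019}. Local Taylor polynomials were used for networks by \citet{yarotsky2017}. Storing many numbers in the digits of one weight goes back to \citet{bartlett1998}, and was applied to approximation by \citet{yarotsky2018} and \citet{lu2021}; the latter also use a ReLU counterpart of our table lookup. \citet{kong2025} extract digits with threshold and linear units, \citet{leonardi2020} treat threshold networks as pointwise limits, and \citet{voigtlaender2019} study approximation in mean under arbitrary measures. The simplification here comes from using one gate and two exact operations for the whole construction, and from applying the sign count to the energy loss itself.

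\section{The Engression and Reverse Markov Frameworks}

Let $X\in\R^p$ and $Y\in\R^q$, and let $\varepsilon,\varepsilon'\in\R^d$ be independent copies of a noise vector, independent of $(X,Y)$. Here $p,q,d\ge1$. For a generator $g$, let $P_g(\cdot\mid x)$ be the law of $g(x,\varepsilon)$. The true generator $g^*$ is one for which $P_{g^*}(\cdot\mid X)$ is the law of $Y$ given $X$. With $\|\cdot\|$ the Euclidean norm, the population loss is
\[
\cL(g)=\E\Big\{\|Y-g(X,\varepsilon)\|-\tfrac12\|g(X,\varepsilon)-g(X,\varepsilon')\|\Big\}.
\]
The training sample $\mathcal S$ consists of $n\ge2$ independent observations $(X_i,Y_i)$, each with $m\ge2$ independent noise draws $\varepsilon_{ij}$. The estimator $\hat g$ minimizes, over a network class $\cG$, the unbiased estimate
\[
\hat\cL(g)=\frac1n\sum_{i=1}^n\Big\{\frac1m\sum_{j=1}^m\|Y_i-g(X_i,\varepsilon_{ij})\|
-\frac1{2m(m-1)}\sum_{j\ne j'}\|g(X_i,\varepsilon_{ij})-g(X_i,\varepsilon_{ij'})\|\Big\}.
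\]

In the Reverse Markov framework, a forward process $Y=Y^0,Y^1,\dots,Y^S$ ends at a known conditional law. The generator $\hat g_{(s)}$ is the Engression estimator for the response $Y^{s-1}$ and the covariate $(X,Y^s)$. The sampler draws $\tilde Y^S$ from the known law and sets $\tilde Y^{s-1}=\hat g_{(s)}(X,\tilde Y^s,\varepsilon_s)$ for $s=S,\dots,1$, with fresh noise at each step.

\section{Network Architectures and Theoretical Results}

Errors are measured by the Energy Distance $\cD$, defined by
\[
\cD^2(P,Q)=2\E\|U-V\|-\E\|U-U'\|-\E\|V-V'\|,
\]
where $U,U'\sim P$ and $V,V'\sim Q$ are independent. All proofs are in the Supplementary Material appended below.

\subsection{Single-step Engression}

Write $\sigma(t)=\max(t,0)$. A ReLU network of width $W$ and depth $H$ has $H$ hidden layers of at most $W$ units each, an affine output layer, and arbitrary real weights. Throughout, $\lfloor\cdot\rfloor$ is the usual integer part, and
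\[
\nu=p+d\ge2,\qquad \rho=\lceil\beta\rceil,\qquad Z=(X,\varepsilon).
\]

\begin{condition}\label{c1}
Almost surely $(X,Y)\in[-B,B]^{p+q}$. Each noise coordinate satisfies $\mathbb P(|\varepsilon_j|>t)\le2e^{-t/L}$ for all $t>0$.
\end{condition}

\begin{condition}\label{c2}
On a convex set $\Omega$ containing the support of $Z$, each component of $g^*$ is $\beta$-H\"older. That is, its derivatives of orders $0,\dots,\rho-1$ are bounded by $B$, and those of order $\rho-1$ are H\"older continuous with exponent $\beta-\rho+1$ and constant $B$.
\end{condition}

\begin{condition}\label{c3}
For integers $\bar W\ge1$ and $\bar H\ge2$, the class $\cG$ consists of the ReLU networks $\R^\nu\to[-B,B]^q$ with width and depth
\[
W=38q\rho^2\,3^\nu\nu^\rho\,\bar W\log_2(8\bar W),\qquad H=21\rho^2\bar H\log_2\bar H+2\nu .
\]
The logarithms may be rounded up or down.
\end{condition}

\begin{remark}
These are Conditions 1--3 of \citet{huang2026}, with their conventions made explicit. The bound on the outputs is part of the definition of $\cG$; the proof is the same if it is required only almost surely, or is enforced by clipping. Convexity of $\Omega$ serves only to give Taylor's remainder bound. Any domain on which that bound holds will do, and for $\beta\le1$ this is every domain. Their width has $m+d$ in place of the base $\nu$ of $\nu^\rho$, apparently a misprint, and for fixed $m$ our proof covers both versions. At $\bar H=1$ their depth formula collapses to $2\nu$, and the theorem below would fail; see Remark~\ref{r:H1}.
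\end{remark}

From now on $C$ denotes constants that depend only on $p,q,d,\beta,B,L$, and on the constants implicit in \eqref{tune} when that is assumed.

\begin{theorem}\label{main}
Under Conditions \ref{c1}--\ref{c3},
\begin{equation}\label{oracle}
\E_{\mathcal S}\{\cL(\hat g)-\cL(g^*)\}\le
C\,WH\sqrt{\frac{\log n}{n}}+C(\log n)^\beta\Big(\frac{WH}{\log H}\Big)^{-2\beta/\nu}.
\end{equation}
In particular, if
\begin{equation}\label{tune}
WH\asymp n^{\nu/\{2(\nu+2\beta)\}},
\end{equation}
then the expected excess risk is at most $Cn^{-\beta/(\nu+2\beta)}(\log n)^{2\beta/\nu+(\beta\vee1)}$, and
\begin{equation}\label{rate}
\E_{\mathcal S}\E_X\,\cD\big(P_{\hat g}(\cdot\mid X),P_{g^*}(\cdot\mid X)\big)
\le Cn^{-\frac{\beta}{2(p+d+2\beta)}}(\log n)^{\frac\beta{p+d}+\frac{\beta\vee1}2}.
\end{equation}
\end{theorem}

\begin{remark}
The last two bounds are Theorem~1 and Remark~2 of \citet{huang2026}, whose statement leaves the choice of network size implicit. The choice \eqref{tune} allows fixed depth, fixed width and everything between. As in their paper, a minimizer is assumed to exist. For an approximate minimizer, the expected optimization error is added to \eqref{oracle}.
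\end{remark}

\subsection{Reverse Markov Engression}

Let $d_{\rm in}=p+q+d$. The first requirement is that Theorem~\ref{main} applies to every step.

\begin{condition}\label{c4}
For each $s$, Conditions \ref{c1}--\ref{c3} and \eqref{tune} hold for the covariate $(X,Y^s)$ and the response $Y^{s-1}$, with smoothness $\beta_s$ and with $d_{\rm in}$ in place of $\nu$.
\end{condition}

Given $X=x$, let $\mu_s$ and $\hat\mu_s$ be the laws of $Y^s$ and $\tilde Y^s$. Let $\Gamma_s$ and $\hat\Gamma_s$ be the Markov kernels defined by the true and fitted generators of step $s$. We use the representation
\begin{equation}\label{mmd}
\cD(P,Q)=\sup_{\|f\|_{\mathcal H}\le1}\Big|\int f\,d(P-Q)\Big|,
\end{equation}
where $\mathcal H$ is the Hilbert space with reproducing kernel $\|y-y_0\|+\|y'-y_0\|-\|y-y'\|$ for an anchor point $y_0$ \citep{sejdinovic2013}. Call a Markov kernel $\Gamma$ \emph{$\Lambda$-stable} if $\cD(P\Gamma,Q\Gamma)\le\Lambda\cD(P,Q)$ for all laws $P,Q$ on its state space. Condition~7 of \citet{huang2026} bounds $\|\Gamma_sf-\Gamma_sf(y_0)\|_{\mathcal H}$ over $\|f\|_{\mathcal H}\le1$. By \eqref{mmd}, it makes the true kernels stable.

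Their Theorem~2 asserts the bound \eqref{multi} below from this condition and the stepwise conditions. However, $\hat g_{(s)}$ is trained on inputs from $\mu_s$ and is then run on inputs from $\hat\mu_s$. Stability of the true kernel does not control its behavior there.

\begin{proposition}\label{counter}
There is a two-step model satisfying Condition~\ref{c4}, whose true generators do not depend on the current state, with the following property. For all large $n$, some fixed network $\hat g_{(1)}$ almost surely minimizes the empirical loss of step~1. Moreover, however $\hat g_{(2)}$ is selected from its class,
\[
\liminf_{n\to\infty}\E_{\mathcal S}\E_X\,\cD(\hat\mu_0,\mu_0)\ge\sqrt2 .
\]
\end{proposition}

In this model $\Gamma_sf$ is constant, so their Condition~7 holds with bound zero. The example leaves open whether special architectures or rules for choosing among minimizers avoid the failure. Either of the following hypotheses restores the rate.

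\begin{theorem}\label{markov}
Assume Condition~\ref{c4}. Let $\Lambda$ and $\kappa\ge1$ be independent of $n$, and suppose that for each $s$, almost surely in $(\mathcal S,X)$, either
\begin{itemize}
\item[(i)] $\hat\Gamma_s$ is $\Lambda$-stable, or
\item[(ii)] $\Gamma_s$ is $\Lambda$-stable and $\hat\mu_s\le\kappa\mu_s$.
\end{itemize}
Then, with $\alpha_s=\beta_s/\{2(d_{\rm in}+2\beta_s)\}$ and a constant $C_S$ independent of $n$,
\begin{equation}\label{multi}
\E_{\mathcal S}\E_X\,\cD(\hat\mu_0,\mu_0)\le C_S\,n^{-\min_s\alpha_s}(\log n)^{\max_s\left(\frac{\beta_s}{d_{\rm in}}+\frac{\beta_s\vee1}2\right)}.
\end{equation}
\end{theorem}

\section{Conclusion and discussion}

The single-step rate follows from one count of sign patterns and one short program. The program uses large weights and approximates only in mean. This is all that Theorem~\ref{main} needs, but it does not reproduce uniform approximation theorems or results for networks with small weights. For the multi-step method, both hypotheses of Theorem~\ref{markov} involve the fitted sampler. It would be useful to find training procedures that guarantee one of them without slowing the rate.

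\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Estimation error}

We use two classical facts.

\emph{The Vapnik--Chervonenkis inequality} \citep[Theorem 3.1]{devroye2001}. Let $\mathbb P_n$ be the empirical measure of $n$ independent draws from $\mathbb P$. If a countable class of events picks out at most $\Pi$ subsets from any $n$ points, then
\[
\E\sup_A|\mathbb P_n(A)-\mathbb P(A)|\le2\sqrt{2\log(2\Pi)/n}.
\]

\emph{Warren's bound} \citep[Theorem 3]{warren1968}. If $N\ge J$, then $N$ real polynomials $f_1,\dots,f_N$ of degree at most $k\ge1$ in $J$ variables realize at most $(4ekN/J)^J$ sign vectors in $\{-1,1\}^N$. Consequently, for every $N\ge1$, the vector $(\one\{f_i>0\})_{i\le N}$ takes at most $(4ekN)^J$ values. Indeed, subtracting a small positive constant from every $f_i$ turns each attained value into a strict sign vector, and for $N<J$ the bound $2^N$ suffices.

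\begin{lemma}\label{est}
$\E_{\mathcal S}\sup_{g\in\cG}|\hat\cL(g)-\cL(g)|\le CWH\sqrt{(\log n)/n}$.
\end{lemma}

\begin{proof}
Both losses are bounded, so we may assume $WH\le n$. Both are continuous in the weights, so we may take $\cG$ countable. Let $\mathbb P_n$ be the empirical measure of the independent rows $(X_i,Y_i,\varepsilon_{i1},\dots,\varepsilon_{im})$. Then $\hat\cL(g)-\cL(g)$ is a linear combination, with total absolute weight $3/2$, of terms
\[
(\mathbb P_n-\mathbb P)\|v_g\|=\int_0^{2B\sqrt q}(\mathbb P_n-\mathbb P)\{\|v_g\|^2>t^2\}\,dt,
\]
where $v_g$ takes row $i$ to $Y_i-g(X_i,\varepsilon_{ij})$ or to $g(X_i,\varepsilon_{ij})-g(X_i,\varepsilon_{ij'})$. It suffices to bound the expected supremum of the absolute value of the integrand, for one term and one $t$.

Fix $n$ rows. The term evaluates $g$ at no more than $2n$ inputs. Let $\theta\in\R^J$, $J\le CW^2H$, list the weights and biases. We partition $\R^J$ one layer at a time, according to which units are active at these inputs. Once the pattern of the first $k-1$ layers is fixed, the pre-activations of layer $k$ are at most $2nW$ fixed polynomials in $\theta$ of degree at most $k$. Once all $H$ layers are fixed, the $n$ values of $\|v_g\|^2-t^2$ are fixed polynomials of degree at most $2H+2\le4H$.

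By Warren's bound, each of these $H+1$ stages splits a part into at most $(32e\,nWH)^J$ parts. So the events $\{\|v_g\|^2>t^2\}$ pick out at most $\Pi$ subsets of the rows, where
\[
\log\Pi\le J(H+1)\log(32e\,nWH)\le CW^2H^2\log n .
\]
The Vapnik--Chervonenkis inequality completes the proof.
\end{proof}

\subsection{Approximation error}

A \emph{switch network} is defined like a ReLU network, except that each hidden unit returns $v\one\{t\ge0\}$, where $v$ and $t$ are affine functions of the preceding layer. A unit with $t=0$ carries a value forward unchanged. For any fixed real $v$ and $t$,
\begin{equation}\label{switch}
v\one\{t\ge0\}=\sigma(v+\lambda+\lambda^2t)-\sigma(\lambda+\lambda^2t)\qquad\text{for all large }\lambda,
\end{equation}
because both arguments tend to $+\infty$ if $t\ge0$, and to $-\infty$ if $t<0$. Substituting \eqref{switch} throughout a switch network $f$ gives a ReLU network $f_\lambda$ of the same depth and twice the width. By induction over the layers, at each input $z$ we have $f_\lambda(z)=f(z)$ for all large $\lambda$.

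\begin{lemma}\label{ops}
Let $b\ge2$ and $k\ge1$ be integers. Switch networks of width $2b+2$ compute exactly
\begin{itemize}
\item[(A)] the map $(v,t)\mapsto v\lfloor t\rfloor$ on $\R\times[0,b^k)$, with $k$ layers;
\item[(B)] any given function $T:\{0,\dots,kb^2-1\}\to\R$, with $2k+1$ layers.
\end{itemize}
\end{lemma}

\begin{proof}
(A) This is long multiplication in base $b$. Start with $s=0$. For $w=b^{k-1},\dots,b,1$ in turn, one layer of $2b+1$ switches performs
\[
(v,t,s)\ \longmapsto\ \Big(v,\ \ t-w\sum_{j=1}^{b-1}\one\{t\ge jw\},\ \ s+w\sum_{j=1}^{b-1}v\one\{t\ge jw\}\Big).
\]
This removes the digit of place value $w$ from $t$, and adds $v$ times the amount removed to $s$. The amounts removed sum to the integer part of the original $t$.

(B) Given $i$, compute $j=i-b\lfloor i/b\rfloor$ by (A). This takes $k$ layers, since $i/b<kb\le b^k$. One more layer computes $\one\{j\ge1\},\dots,\one\{j\ge b-1\}$, and every function of $j$ is affine in these indicators. Setting $T=0$ at negative arguments, we have the telescoping sum
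\[
T(i)=\sum_{a=0}^{kb-1}\{T(ab+j)-T(ab-b+j)\}\,\one\{i\ge ab\}.
\]
Each summand is one switch. Add $b$ of them per layer for $k$ layers, carrying forward $i$, the $b-1$ indicators and the running total.
\end{proof}

\begin{lemma}\label{app}
Let $b,h\ge2$ be integers such that $W\ge4q\,3^\nu2^\rho b$ and $H\ge12\rho^2h\lfloor\log_2h\rfloor$. Then
\[
\inf_{g\in\cG}\E\|g(Z)-g^*(Z)\|\le C(\log n)^\beta(bh)^{-2\beta/\nu}+C/n .
\]
\end{lemma}

\begin{proof}
\emph{Local polynomials.} Put $R=B+L\log n$ and $K=\lfloor(bh)^{2/\nu}\rfloor$. We prove the bound $C(R/K)^\beta+C/n$. If $K<R$, then $g=0$ suffices, so assume $K\ge R$. Divide $[-R,R)^\nu$ into $K^\nu$ equal cells. Writing $\zeta_r=K(z_r+R)/(2R)$, a point $z$ has cell number and local coordinates
\[
i=\sum_{r=1}^\nu K^{r-1}\lfloor\zeta_r\rfloor<b^2h^2,\qquad u_r=\zeta_r-\lfloor\zeta_r\rfloor\in[0,1).
\]
In each cell that meets $\Omega$, expand a given component of $g^*$ about a point of the intersection. By Taylor's theorem, on $\Omega\cap[-R,R)^\nu$ that component is within $C(R/K)^\beta$ of
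\[
\sum_{|\alpha|<\rho}c_\alpha(i)u^\alpha .
\]
Since $R/K\le1$, the coefficients satisfy $|c_\alpha(i)|<C_0$ for a constant $C_0$. Set $c_\alpha(i)=0$ for all other $i$.

\emph{The program for one term.} Write $c_\alpha(i)=C_0\{2c(i)-1\}$ with $c(i)\in[0,1)$. Put $\ell=3\rho\lfloor\log_2h\rfloor$ and $M=b^\ell$, so that $M\ge(bh)^\rho\ge K^\rho$. Store $h$ rounded coefficients in each table entry, as digits in base $M$:
\[
T(a)=\sum_{j=0}^{h-1}\lfloor Mc(ha+j)\rfloor M^{-j-1}\in[0,1),\qquad 0\le a<hb^2 .
\]
If $i=ha+j$ with $0\le j<h$, then $c(i)$ and the fractional part of $M^jT(a)$ have the same first digit, so they differ by at most $1/M$. Now run the following program, whose operations are those of Lemma~\ref{ops}.
\begin{center}\small
\begin{tabular}{@{}clllc@{}}
\toprule
 & Compute & Operation & Range & Layers\\
\midrule
1 & all $\lfloor\zeta_r\rfloor$, hence $i$ and $u$ & (A), in parallel & $\zeta_r<b^\ell$ & $\ell$\\
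2 & $a=\lfloor i/h\rfloor$, hence $j=i-ha$ & (A) & $i/h<hb^2\le b^{h+1}$ & $h+1$\\
3 & $T(a)$ and $M^j$ & (B), in parallel & $a,j<hb^2$ & $2h+1$\\
4 & $\eta=T(a)M^j$, then $y=C_0\{2(\eta-\lfloor\eta\rfloor)-1\}$ & (A), twice & $\eta<M^j<b^{h\ell}$ & $2h\ell$\\
5 & $y\leftarrow y\lfloor Mu_r\rfloor/M$ for each factor $u_r$ of $u^\alpha$ & (A), $|\alpha|$ times & $Mu_r<b^\ell$ & $|\alpha|\ell$\\
\bottomrule
\end{tabular}
\end{center}
After line 4, $|y|\le C_0$ and $|y-c_\alpha(i)|\le2C_0/M$. Each factor in line 5 lies in $[0,1]$ and is within $1/M$ of $u_r$. The output is therefore within $(\rho+1)C_0/M\le CK^{-\beta}$ of $c_\alpha(i)u^\alpha$.

\emph{The network.} Run the programs for all components and all $\alpha$ in parallel, and sum the terms of each component. Call this switch network $f$. Let $g_\lambda$ be $f_\lambda$ followed by the coordinatewise clipping $t\mapsto\sigma(t+B)-\sigma(t-B)-B$, which takes one layer. Since $h\ge2$ and $\ell\ge3$, the depth is at most
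\[
\rho\ell+2h\ell+3h+3\le4\rho h\ell\le H .
\]
Each program runs at most $\nu$ operations at once and carries at most $\nu+1$ other values. Its width is thus at most $\nu(2b+2)+\nu+1\le4\nu b$. There are $q\binom{\nu+\rho-1}{\nu}\le q2^{\nu+\rho-1}$ programs. After doubling, the width is at most $4q\nu2^{\nu+\rho}b\le W$, because $\nu2^\nu\le3^\nu$. Hence $g_\lambda\in\cG$.

At every point, $g_\lambda$ eventually equals the clipped value of $f$, and clipping does not increase the distance to $g^*$. By Condition~\ref{c1}, $Z$ leaves $[-R,R)^\nu$ with probability at most $2d/n$, and the error is always at most $2B\sqrt q$. Bounded convergence gives
\[
\lim_{\lambda\to\infty}\E\|g_\lambda(Z)-g^*(Z)\|\le C(R/K)^\beta+C/n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Given $X$, let $U,U'\sim P_g(\cdot\mid X)$ and $V,V'\sim P_{g^*}(\cdot\mid X)$ be independent. Then $\cL(g)=\E\|U-V\|-\frac12\E\|U-U'\|$ and $\cL(g^*)=\frac12\E\|V-V'\|$. Subtracting gives the standard identity
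\begin{equation}\label{identity}
\cL(g)-\cL(g^*)=\tfrac12\E_X\cD^2\big(P_g(\cdot\mid X),P_{g^*}(\cdot\mid X)\big).
\end{equation}
The triangle inequality in the definition of $\cL$ gives $\cL(g)-\cL(g^*)\le2\E\|g(Z)-g^*(Z)\|$. For each fixed $g\in\cG$ we also have $\E_{\mathcal S}\hat\cL(\hat g)\le\E_{\mathcal S}\hat\cL(g)=\cL(g)$. Therefore
\[
\E_{\mathcal S}\{\cL(\hat g)-\cL(g^*)\}\le\E_{\mathcal S}\sup_{g\in\cG}|\hat\cL(g)-\cL(g)|+2\inf_{g\in\cG}\E\|g(Z)-g^*(Z)\| .
\]
Apply Lemma~\ref{est} to the first term. Apply Lemma~\ref{app} to the second, with $b=\bar W\lfloor\log_2(8\bar W)\rfloor$ and $h=\bar H$. Condition~\ref{c3} gives its hypotheses, and also $WH\le Cbh\log H$. The term $C/n$ is absorbed by the bound of Lemma~\ref{est}, which proves \eqref{oracle}.

Under \eqref{tune}, $\log H\le C\log n$, so the right side of \eqref{oracle} is at most
\[
Cn^{-\beta/(\nu+2\beta)}\big\{(\log n)^{1/2}+(\log n)^{\beta+2\beta/\nu}\big\}.
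\]
This gives the excess-risk bound. Then \eqref{identity} and Jensen's inequality give \eqref{rate}. \qed

\subsection{Proofs for the Reverse Markov framework}

\begin{proof}[Proof of Proposition \ref{counter}]
Take $p=q=d=1$, standard normal noise, $X$ uniform on $[0,1]$, and the forward process $(Y^0,Y^1,Y^2)=(0,X^2,0)$. The true generators are $g^*_{(1)}=0$ and $g^*_{(2)}(x,y,e)=x^2$. They satisfy Condition~\ref{c2} with $B=2$ for any $\beta_1,\beta_2$. Choose $\bar W_1=1$ and $\bar H_2=2$, and choose $\bar H_1$ and $\bar W_2$ by \eqref{tune}. Then the depth $H_1$ and the width $W_2$ grow as powers of $n$, while $H_2$ is fixed.

Put $k=H_1-2$. Let $\tau(x)=2\sigma(x)-4\sigma(x-\frac12)$ and $f_k(x)=x-\sum_{j=1}^k4^{-j}\tau^{\circ j}(x)$, where $\tau^{\circ j}$ is the $j$th iterate. Then $|f_k(x)-x^2|\le4^{-k-1}$ on $[0,1]$ \citep[proof of Proposition 2]{yarotsky2017}. Define
\[
\hat g_{(1)}(x,y,e)=\min\big\{1,\ \sigma\big(4^{k+1}|y-f_k(x)|-1\big)\big\}.
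\]
This is a ReLU network of depth $k+2$ and width at most $8$. It vanishes at every training input $(X_i,X_i^2)$, so its empirical loss is zero. The empirical loss is nonnegative by the triangle inequality, so this network is a minimizer. For $x\in[0,1]$, it equals $1$ whenever $|y-x^2|\ge4^{-k}$.

Let $g$ be any network in the class of step~2. For fixed $e$, the map $x\mapsto g(x,0,e)$ has at most $N=(W_2+1)^{H_2}$ affine pieces, since a layer cuts each piece into at most $W_2+1$. For any affine function $A$, completing the square shows that $\{x:|x^2-A(x)|<\delta\}$ has length at most $3\sqrt\delta$. Hence
\begin{equation}\label{pieces}
\mathbb P\{|g(X,0,\varepsilon)-X^2|<\delta\}\le3N\sqrt\delta .
\end{equation}
Taking $\delta=4^{-k}$ gives $\mathbb P(\tilde Y^0=1)\ge1-3N2^{-k}$, uniformly in $g$. This tends to $1$, since $N$ and $k$ both grow as powers of $n$. Finally, $\mu_0$ is the point mass at $0$. For independent $U,U'\sim\hat\mu_0$, which take values in $[0,1]$,
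\[
\cD^2(\hat\mu_0,\mu_0)=2\E\min(U,U')\ge2\hat\mu_0(\{1\})^2 .
\]
Take square roots and then expectations.
\end{proof}

\begin{remark}\label{r:H1}
The same count shows why $\bar H=1$ is excluded from Theorem~\ref{main}. Take $p=q=d=1$, $\varepsilon=0$, $X$ uniform on $[0,1]$ and $Y=X^2$. Then $H=4$, and \eqref{pieces} with $N=(W+1)^4$ shows that every network has mean Energy Distance at least a constant times $W^{-4}$. Under \eqref{tune} this is of order $n^{-2/(1+\beta)}$, which contradicts \eqref{rate} when $\beta>8$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{markov}]
Fix $(\mathcal S,X)$ and put
\[
e_s=\cD(\hat\mu_s,\mu_s),\qquad\delta_s=\int\cD\big(\hat\Gamma_s(y,\cdot),\Gamma_s(y,\cdot)\big)\,\mu_s(dy).
\]
By \eqref{mmd}, $\cD$ is jointly convex and satisfies the triangle inequality. Between $\hat\mu_{s-1}=\hat\mu_s\hat\Gamma_s$ and $\mu_{s-1}=\mu_s\Gamma_s$, insert $\mu_s\hat\Gamma_s$ in case (i), and $\hat\mu_s\Gamma_s$ in case (ii). In both cases $e_{s-1}\le\Lambda e_s+\kappa\delta_s$. Since $e_S=0$,
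\[
e_0\le\kappa\sum_{s=1}^S\Lambda^{s-1}\delta_s .
\]
Take expectations, and bound each $\E_{\mathcal S}\E_X\delta_s$ by Theorem~\ref{main} with covariate $(X,Y^s)$.
\end{proof}

\end{document}
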